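# Geodesic Wasserstein-type metrics for mixture models without identifiability, including spline and group invariant atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dusson, Ehrlacher and Nouaime showed that the finite mixtures of a geodesic dictionary of atoms form a geodesic space for a discrete Wasserstein-type metric. This requires the mixtures to be identifiable. We remove that requirement, without assuming that the dictionary is compact. For an arbitrary geodesic dictionary and every $p>1$, we prove a duality formula for the largest pseudo-metric bounded by the discrete transport costs. For every geodesic dictionary in the Wasserstein space of $\mathbb R^d$, we construct a metric on mixtures that is the known one in the identifiable case and whose completion is geodesic. Completing cannot be avoided. We determine exactly which spline atoms force the metric to be the ordinary Wasserstein distance, and exactly which Beta atoms have a geodesic space of finite mixtures.

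## 1. Introduction

Interpolating between densities by optimal transport is very expensive in the dimensions met in electronic structure calculations. A cheap substitute exists when the densities are finite mixtures of simple measures, called atoms: one transports atoms instead of points. This idea was developed for Gaussian atoms by Chen, Georgiou and Tannenbaum [6] and by Delon and Desolneux [7]. Dusson, Ehrlacher and Nouaime [8, Propositions 3.5 and 3.6] proved the general statement that, if the atoms form a geodesic space, so do their finite mixtures.

The distance in [8] is computed from decompositions of the two mixtures. It is well defined only if each mixture has a single decomposition, that is, under identifiability. The related results of Bing, Bunea and Niles-Weed [2], Chen, Wang and Zhang [5] and Luo and Zhang [9] assume identifiability as well. Yet it fails for ordinary atoms, such as uniform laws on intervals [5, Section 3.6], Epanechnikov kernels, and rotation averages of Gaussians in $\mathbb R^4$.

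The closest work without identifiability is that of Borsoni [3]. He studies the quotient of a Wasserstein distance by the barycenter map of a compact convex set, called the folded Wasserstein distance. He establishes its metric properties and a dual formula for $p=1$. A compact quotient of a length space is geodesic [4], and we claim no novelty for that case. However, dictionaries stable under translations or dilations are not compact, and atoms need not be extreme among mixtures.

Our contributions are the following.

1. For every geodesic dictionary and every $p>1$, we prove a dual formula for the quotient distance on finite mixtures (Theorem 3.3). No other assumption is made.
2. We extend the geodesic theorem of [8] to all geodesic dictionaries in $(\mathcal P_p(\mathbb R^d),W_p)$, identifiable or not, and to a class of other atom metrics (Theorem 3.8). The metric is that of [8] in the identifiable case. In general, geodesics pass through continuous mixtures.
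3. We show that continuous mixtures are necessary. For a generic spline atom, no metric between $W_p$ and the discrete costs makes the finite mixtures geodesic (Theorems 4.3 and 4.4). For Beta atoms we give a necessary and sufficient condition (Corollary 4.6).

Section 2 collects preliminaries and Section 3 contains the general theory. Location-scale atoms are treated in Section 4, and group invariant atoms in Section 5.

## 2. Preliminaries on Wasserstein distances and mixtures

Throughout, $1<p<\infty$ and $\mathbb N=\{0,1,\dots\}$.

### 2.1. Wasserstein space

Write $M_p(\mu)=\int|x|^p\,d\mu$. We use the following standard facts [11, Chapters 4–6].

- $W_p^p$ is jointly convex, also under integrals, and narrowly lower semicontinuous.
- Convergence for $W_p$ is narrow convergence together with convergence of $M_p$. Closed balls of $(\mathcal P_p(\mathbb R^d),W_p)$ are compact for $W_1$.
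- A narrow limit of optimal plans with bounded costs is optimal [11, Theorem 5.20].
- On the line, quantile functions embed $\mathcal P_p(\mathbb R)$ isometrically in $L^p(0,1)$. The unique midpoint of two measures is thus obtained by averaging their quantile functions.

### 2.2. Mixtures and their representations

Let $\Omega\subset\mathbb R^d$ be a Borel set and $\mathcal A\subset\mathcal P(\Omega)$ a dictionary with a metric $\delta$. The following assumption of [8] is always in force.

**Assumption 2.1.** $(\mathcal A,\delta)$ is a geodesic space.

Fix $o\in\mathcal A$ and put $\langle a\rangle=1+\delta(o,a)$. Let $\mathbf P_f$ be the set of finitely supported probability measures on $\mathcal A$, and $\mathbf W_p$ the Wasserstein distance with ground metric $\delta$. The mixture represented by $\alpha\in\mathbf P_f$ is $\pi\alpha=\int a\,d\alpha(a)$, and $\mathcal M(\mathcal A)=\pi(\mathbf P_f)$.

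Identifiability means that $\pi$ is injective. In that case the metric of [8] is $\delta_{\mathcal M,p}(\pi\alpha,\pi\beta)=\mathbf W_p(\alpha,\beta)$.

Given $\alpha,\beta\in\mathbf P_f$, move each mass of an optimal plan along a geodesic of $\mathcal A$, as in [8]. This gives a path $(\gamma_t)_{t\in[0,1]}$ in $\mathbf P_f$ from $\alpha$ to $\beta$ with

$$\mathbf W_p(\gamma_s,\gamma_t)\le|t-s|\,\mathbf W_p(\alpha,\beta).\tag{2.1}$$

## 3. Wasserstein-type distances for non-identifiable mixtures

### 3.1. Distance between generic mixtures

We begin with the usual quotient construction [3, 4], applied to finite representations.

**Definition 3.1 (Chain distance).** A chain from $\mu$ to $\nu$ is a finite sequence $(\alpha_i,\beta_i)_{1\le i\le n}$ in $\mathbf P_f^2$ with $\pi\alpha_1=\mu$, $\pi\beta_i=\pi\alpha_{i+1}$ and $\pi\beta_n=\nu$. We set

$$\Delta_p(\mu,\nu)=\inf_{\text{chains}}\ \sum_{i}\mathbf W_p(\alpha_i,\beta_i).$$

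This is the largest pseudo-metric on $\mathcal M(\mathcal A)$ satisfying $\Delta_p(\pi\alpha,\pi\beta)\le\mathbf W_p(\alpha,\beta)$.

**Definition 3.2 (Potentials).** A function $F:\mathcal A\to\mathbb R$ is *affine* if every finite linear relation $\sum c_ia_i=0$ between atoms implies $\sum c_iF(a_i)=0$. It then extends to mixtures by $F(\pi\alpha)=\int F\,d\alpha$. It is *regular* if, for some $C$,

$$|F(a)-F(b)|\le C\,\delta(a,b)\,(\langle a\rangle+\langle b\rangle)^{p-1}\qquad(a,b\in\mathcal A).$$

A *potential* is a family $(F_t)_{t\in[0,1]}$ of affine functions such that

$$F_t(b)-F_s(a)\le\frac{\delta(a,b)^p}{(t-s)^{p-1}}\qquad(s<t,\ a,b\in\mathcal A).\tag{3.1}$$

Condition (3.1) is the Hamilton–Jacobi inequality of classical dynamic duality; see [11, Chapter 7] and [1]. The usual Hopf–Lax construction of potentials is unavailable here, because it does not preserve affine functions.

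**Theorem 3.3 (Duality).** For all $\mu,\nu\in\mathcal M(\mathcal A)$,

$$\Delta_p(\mu,\nu)^p=\sup\{F_1(\nu)-F_0(\mu):\ (F_t)\text{ is a potential}\}.$$

The supremum is unchanged if every $F_t$ is required to be regular.

*Proof.* Write $\Delta=\Delta_p(\mu,\nu)$. Given a chain and numbers $\ell_i>\mathbf W_p(\alpha_i,\beta_i)$, divide $[0,1]$ into intervals with lengths proportional to the $\ell_i$. Integrate (3.1) against an optimal plan on each interval and sum. This gives $F_1(\nu)-F_0(\mu)\le(\sum\ell_i)^p$, so the supremum is at most $\Delta^p$. We prove the converse in four steps.

*Step 1: flows.* An edge is a quadruple $e=(a_e,s_e,b_e,t_e)$ with $a_e,b_e\in\mathcal A$ and $0\le s_e<t_e\le1$. Its cost $c_e$ is the right-hand side of (3.1). A flow is a finite family of edges with weights $w_e\ge0$ such that, as measures on $\Omega$,

$$\sum_{t_e=r}w_eb_e-\sum_{s_e=r}w_ea_e=\mathbf 1_{r=1}\,\nu-\mathbf 1_{r=0}\,\mu\qquad\text{for every }r.\tag{3.2}$$

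Let $0=r_0<\dots<r_n=1$ be the times occurring in a flow. Cut every edge at these times along a constant speed geodesic. This preserves (3.2) and the total cost. By (3.2), the edges from $r_{i-1}$ to $r_i$ now form a plan of mass one, and the marginals $(\alpha_i,\beta_i)$ of these plans form a chain. Hölder's inequality gives

$$\sum_ew_ec_e\ge\sum_i\frac{\mathbf W_p(\alpha_i,\beta_i)^p}{(r_i-r_{i-1})^{p-1}}\ge\Delta^p.$$

*Step 2: finite problems.* Fix representations $\alpha,\beta$ of $\mu,\nu$. Let $S\subset\mathcal A$ be a finite set containing their supports, and $T\subset[0,1]$ a finite set containing $0$ and $1$. Minimizing the cost over flows with atoms in $S$ and times in $T$ is a feasible finite linear program, with value at least $\Delta^p$.

Linear programming duality provides linear forms $(\Lambda_t)_{t\in T}$ on the span of $S$ that satisfy (3.1) on $S$ and $\Lambda_1(\nu)-\Lambda_0(\mu)\ge\Delta^p$. Subtracting the same multiple of the total mass from each form, we may assume $\Lambda_0(\mu)=0$. For $t\in T\cap(0,1)$ and $b\in S$, integration of (3.1) gives

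$$-(1-t)^{1-p}\int\delta(b,\cdot)^p\,d\beta\ \le\ \Lambda_t(b)\ \le\ t^{1-p}\int\delta(\cdot,b)^p\,d\alpha.\tag{3.3}$$

Taking $a=b$ in (3.1) shows that $\Lambda_t(b)$ is nonincreasing in $t$. Hence

$$\int\Lambda_t\,d\alpha\le0,\qquad\int\Lambda_t\,d\beta\ge\Delta^p.\tag{3.4}$$

*Step 3: compactness.* The intervals in (3.3) do not depend on $S$ or $T$. Their product over $(t,b)\in(0,1)\times\mathcal A$ is compact by Tychonoff's theorem. Each instance of (3.1), of (3.4), or of the affinity condition is a closed constraint on finitely many coordinates. By Step 2, any finite number of these constraints can be met. So there are affine functions $(G_t)_{0<t<1}$ satisfying (3.1), (3.3) and (3.4) on all of $\mathcal A$.

*Step 4: regularization.* Fix $0<\tau<1/3$ and put $H_t=\tau^{-1}\int_t^{t+\tau}G_r\,dr$, which is defined by monotonicity. These functions are affine and satisfy (3.1) and (3.4). By (3.3), $|G_r(b)|\le C\langle b\rangle^p$ for $r\in[\tau,1-\tau/2]$. For $t\in[\tau,1-2\tau]$ and $0<h\le\tau/2$, inserting $H_{t+h}(b)$ gives

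$$H_t(b)-H_t(a)\le\frac{2Ch}{\tau}\langle b\rangle^p+\frac{\delta(a,b)^p}{h^{p-1}}.$$

For $a\ne b$ choose $h=\tau\delta(a,b)/(2\langle a\rangle+2\langle b\rangle)$. This shows that $H_t$ is regular. With $\kappa=1-3\tau$, the family $F_t=\kappa^{p-1}H_{\tau+\kappa t}$ is a potential of regular functions, and $F_1(\nu)-F_0(\mu)\ge\kappa^{p-1}\Delta^p$. Let $\tau\to0$. ∎

The next statement extends the characterization by convexity obtained in [2] for identifiable models.

**Corollary 3.4.** $\Delta_p$ is the largest pseudo-metric on $\mathcal M(\mathcal A)$ that has a jointly convex $p$-th power and is at most $\delta$ on $\mathcal A$. It is a length pseudo-metric. Two mixtures admitting an optimal chain are joined by a geodesic of finite mixtures. In the identifiable case this holds for all pairs, and $\Delta_p=\delta_{\mathcal M,p}$.

*Proof.* By Theorem 3.3, $\Delta_p^p$ is a supremum of affine functions. Any competitor $D$ satisfies $D(\pi\alpha,\pi\beta)\le\mathbf W_p(\alpha,\beta)$ by convexity, so $D\le\Delta_p$. Projecting and concatenating the paths (2.1) turns a chain into a path of length at most $\sum_i\mathbf W_p(\alpha_i,\beta_i)$. If $\pi$ is injective, the one-step chain is optimal by the triangle inequality. ∎

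### 3.2. Particular case of atoms in the Wasserstein space

We now construct geodesics when optimal chains need not exist.

**Assumption 3.5.** $\mathcal A\subset\mathcal P_p(\mathbb R^d)$, and one of the following holds:

- (a) $\delta=W_p$;
- (b) $\delta\ge W_p$, $\delta(o,\cdot)\le C(1+W_p(o,\cdot))$, and bounded subsets of $(\mathcal A,\delta)$ are totally bounded.

Case (a) allows every geodesic dictionary, including infinite-dimensional ones.

Let $X$ be the completion of $(\mathcal A,\delta)$, which is separable. The inclusion of $\mathcal A$ extends continuously to a map $\iota:X\to\mathcal P_p(\mathbb R^d)$. Define an auxiliary metric $\varrho\le\delta$ on $X$ by $\varrho=W_1$ in case (a) and $\varrho=\delta$ in case (b). In both cases,

$$W_p(\iota a,\iota b)\le\delta(a,b),\qquad W_1(\iota a,\iota b)\le\varrho(a,b),\qquad\delta(o,a)^p\le C(1+M_p(\iota a)).\tag{3.5}$$

For $p=2$, the closedness property in the next lemma goes back to Naldi and Savaré [10].

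**Lemma 3.6.** The metric $\delta$ is $\varrho$-lower semicontinuous, and its closed balls in $X$ are $\varrho$-compact.

*Proof.* Only compactness in case (a) needs an argument. There $X$ is the $W_p$-closure of $\mathcal A$. It suffices to show that a narrow limit $a$ of a $W_p$-bounded sequence in $\mathcal A$ belongs to $X$.

Let $r^p$ be the infimum of $\liminf M_p(a_n)$ over sequences in $\mathcal A$ converging narrowly to $a$. A diagonal argument gives such a sequence with $M_p(a_n)\to r^p$. We show that it is Cauchy for $W_p$.

Let $n_i,k_i\to\infty$, and let $b_i\in\mathcal A$ be a midpoint of $a_{n_i}$ and $a_{k_i}$. Gluing optimal plans gives random vectors $Y_i,U_i,Z_i$ on $(0,1)$, with laws $a_{n_i},b_i,a_{k_i}$, such that

$$\|Y_i-U_i\|_p=\|U_i-Z_i\|_p=\tfrac12W_p(a_{n_i},a_{k_i}).$$

Then $(Y_i,Z_i)$ is an optimal coupling, and $U_i=(Y_i+Z_i)/2$ by strict convexity of $L^p$.

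The laws of $(Y_i,Z_i)$ are tight. Each limit point is an optimal plan from $a$ to itself, so it is carried by the diagonal. Thus $b_i\to a$ narrowly, and $\liminf\|U_i\|_p\ge r$ by the definition of $r$. Since $\|Y_i\|_p$ and $\|Z_i\|_p$ tend to $r$, uniform convexity of $L^p((0,1);\mathbb R^d)$ gives $\|Y_i-Z_i\|_p\to0$. ∎

In particular, $\delta$ and $\varrho$ have the same Borel sets. Let $\mathbf P=\mathcal P_p(X,\delta)$ be the space of mixing measures, in which $\mathbf P_f$ is $\mathbf W_p$-dense. Extend $\pi$ by $\pi\alpha=\int\iota a\,d\alpha(a)$. By Lemma 3.6 and Prokhorov's theorem, the sets

$$B_R=\Big\{\alpha\in\mathbf P:\int\delta(o,\cdot)^p\,d\alpha\le R\Big\}$$

are compact and metrizable for narrow convergence on $(X,\varrho)$. We write $\alpha_n\rightharpoonup\alpha$ for convergence inside one $B_R$.

**Definition 3.7 (Mixture distance).** A pseudo-metric $D$ on $\mathbf P$ is *admissible* if

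1. $D\le\mathbf W_p$;
2. $D(\alpha,\beta)=0$ whenever $\alpha,\beta\in\mathbf P_f$ and $\pi\alpha=\pi\beta$;
3. $D^p$ is jointly convex;
4. $D$ is jointly lower semicontinuous for $\rightharpoonup$.

We denote by $D_p$ the supremum of all admissible pseudo-metrics. It is itself admissible.

**Theorem 3.8 (Geodesic space).** Under Assumptions 2.1 and 3.5:

- (i) $D_p$ induces a metric on $\mathcal M(\mathcal A)$, with $W_p\le D_p\le\Delta_p$. In case (a), it equals $\delta$ on $\mathcal A$.
- (ii) The completion of $(\mathcal M(\mathcal A),D_p)$ is $\mathbf P/\{D_p=0\}$. It is a geodesic space, in which every finite weighted family has a barycenter.
- (iii) If the mixtures are identifiable, then $D_p=\delta_{\mathcal M,p}$. If $\mathcal A$ is totally bounded, then $D_p=\Delta_p$.

*Proof.* (i) The pseudo-metric $W_p(\pi\alpha,\pi\beta)$ is admissible. Indeed, conditions 1 and 3 follow from (3.5) and convexity, and condition 2 is clear. By the second inequality in (3.5), $\alpha_n\rightharpoonup\alpha$ implies $\pi\alpha_n\to\pi\alpha$ narrowly, which gives condition 4. Hence $W_p\le D_p$. Conditions 1 and 2 show that $D_p$ descends to $\mathcal M(\mathcal A)$ and is at most $\Delta_p$.

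Together with the last inequality in (3.5), the bound $W_p\le D_p$ also shows that

$$\text{every }D_p\text{-bounded subset of }\mathbf P\text{ lies in some }B_R.\tag{3.6}$$

(ii) Let $\widetilde D(\alpha,\beta)\in[0,\infty]$ be the infimum of the Lipschitz constants of maps $\gamma:[0,1]\to(\mathbf P,D_p)$ with $\gamma_0=\alpha$ and $\gamma_1=\beta$. Clearly $\widetilde D\ge D_p$. We show that this infimum is attained and that $\widetilde D$ is admissible.

Suppose that $\alpha_n\rightharpoonup\alpha$ and $\beta_n\rightharpoonup\beta$, and that $\gamma^n$ is an $L_n$-Lipschitz path from $\alpha_n$ to $\beta_n$, with $L_n\to L<\infty$. By (3.6), all these paths take values in one $B_R$. Let $\gamma$ be a cluster point in the compact space $B_R^{[0,1]}$. Its endpoints are $\alpha$ and $\beta$, and lower semicontinuity gives $D_p(\gamma_s,\gamma_t)\le L|t-s|$. Thus $\widetilde D$ satisfies condition 4. Taking constant endpoints shows that the infimum is attained when it is finite.

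By (2.1), $\widetilde D\le\mathbf W_p$ on $\mathbf P_f$. Density and condition 4 extend this inequality to $\mathbf P$. If $D_p(\alpha,\beta)=0$, a path jumping from $\alpha$ to $\beta$ has Lipschitz constant zero, which gives condition 2. If $\gamma,\gamma'$ have Lipschitz constants $L,L'$, convexity of $D_p^p$ shows that $\theta\gamma+(1-\theta)\gamma'$ has Lipschitz constant at most $(\theta L^p+(1-\theta)L'^p)^{1/p}$. This gives condition 3. Symmetry is clear, and the triangle inequality follows by concatenation and rescaling of time.

So $\widetilde D$ is admissible, and maximality gives $\widetilde D=D_p$. Any $\alpha,\beta$ are therefore joined by a $D_p(\alpha,\beta)$-Lipschitz path, which is a constant speed geodesic in the quotient.

By (3.6), a $D_p$-Cauchy sequence $(\alpha_n)$ has a subsequence $\alpha_{n_k}\rightharpoonup\alpha$. Then $D_p(\alpha_n,\alpha)\le\liminf_kD_p(\alpha_n,\alpha_{n_k})$, which tends to zero. The quotient is thus complete, and $\mathcal M(\mathcal A)$ is dense in it by condition 1. Likewise, (3.6) and condition 4 give a minimizer of $\sum_qt_qD_p(\cdot,\alpha_q)^p$ for any barycentric weights $t_q$.

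(iii) The distance $\mathbf W_p$ satisfies conditions 1 and 3. It satisfies condition 4 because plans with marginals in $B_R$ are tight and $\delta$ is $\varrho$-lower semicontinuous. Under identifiability it satisfies condition 2 as well, so $D_p=\mathbf W_p$.

If $\mathcal A$ is totally bounded, then $X$ is compact and $\rightharpoonup$ is convergence for $\mathbf W_p$. The continuous extension of $\Delta_p(\pi\cdot,\pi\cdot)$ to $\mathbf P$ is then admissible by Corollary 3.4. ∎

Distinct points of the completion may represent the same measure on $\mathbb R^d$. This already happens for Gaussian atoms. Identifying such points also yields a geodesic space.

**Corollary 3.9.** Under the same assumptions, the $W_p$-closure of $\mathcal M(\mathcal A)$ carries a complete geodesic metric $\overline D_p\ge W_p$ that induces the topology of $W_p$ and satisfies $\overline D_p\le D_p$ on $\mathcal M(\mathcal A)$.

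*Proof.* Impose condition 2 for all $\alpha,\beta\in\mathbf P$, and call the resulting supremum $\overline D_p$. The proofs of (i) and (ii) are unchanged, and the quotient is now $\pi(\mathbf P)$.

Suppose that $\pi\alpha_n\to\mu$ for $W_p$. By (3.5), $\alpha_n\rightharpoonup\alpha$ along a subsequence, and $\pi\alpha=\mu$. So $\pi(\mathbf P)$ is closed, and it is the closure of $\mathcal M(\mathcal A)$.

By Skorokhod's theorem, there are random elements $a_n,a$ of $X$, with laws $\alpha_n,\alpha$, such that $\varrho(a_n,a)\to0$ almost surely. We have $\liminf M_p(\iota a_n)\ge M_p(\iota a)$, and the expectations converge to that of $M_p(\iota a)$. Hence $M_p(\iota a_n)\to M_p(\iota a)$ in $L^1$, and almost surely along a further subsequence. Then $\delta(a_n,a)^p\to0$ almost surely, and this sequence is uniformly integrable by (3.5). Therefore $\overline D_p(\pi\alpha_n,\mu)\le\mathbf W_p(\alpha_n,\alpha)\to0$ along this subsequence. As the argument applies to every subsequence, the topologies agree. ∎

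**Remark 3.10.** We do not know whether $D_p=\Delta_p$ for every dictionary satisfying Assumption 3.5.

## 4. Mixtures of location-scale atoms

We now show that finite mixtures cannot replace the completion in Theorem 3.8.

Let $Y$ be a real random variable with a compactly supported density $f$. Let $a_{m,s}$ be the law of $m+sY$, and take $\mathcal A=\{a_{m,s}:m\in\mathbb R,\ s>0\}$ with $\delta=W_p$. Since

$$W_p(a_{m,s},a_{m',s'})=\|m-m'+(s-s')Y\|_p,$$

the dictionary is a half-plane in a normed plane. It is geodesic, and its completion adds the Dirac masses $s=0$. The same formula holds for $W_1$.

### 4.1. General spline atoms

By a *spline* we mean a compactly supported function that is polynomial on each interval $(k,k+1)$, $k\in\mathbb Z$. Rational knots reduce to this case by scaling. Let $J_jf$ be the sequence of jumps $J_jf(k)=f^{(j)}(k^+)-f^{(j)}(k^-)$.

**Definition 4.1 (Rigid spline).** A spline $g$ is a *companion* of $f$ if there are real numbers $y_j$ with $J_jg=y_jJ_jf$ for all $j\ge0$. The spline $f$ is *rigid* if its only companions are its multiples.

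**Lemma 4.2.** Let $f$ be a rigid spline density and $F$ a regular affine function. Then $F(a)=\int u\,da$ for every atom $a$, where $u(m)=\lim_{s\to0}F(a_{m,s})$.

*Proof.* By regularity, $u$ is well defined and locally Lipschitz. The function $G(a)=F(a)-\int u\,da$ is affine, and the continuous functions $G_s(m)=G(a_{m,s})$ satisfy

$$|G_s(m)|\le Cs\,(1+|m|+s)^{p-1}.\tag{4.1}$$

We construct linear relations that connect a fixed scale to arbitrarily small scales.

*Step 1: a space of Laplace transforms.* We have $f(x)=\sum_{j,k}J_jf(k)(x-k)_+^j/j!$. Hence

$$L(z):=\int e^{-zx}f(x)\,dx=\sum_jz^{-j-1}E_j(z),\qquad E_j(z)=\sum_kJ_jf(k)e^{-kz}.$$

The nonzero functions $z^{-j-1}E_j(z)$ are linearly independent. Let $V$ be their real span and $r$ its dimension.

The element $\sum_jy_jz^{-j-1}E_j$ is the Laplace transform of $g=\sum_{j,k}y_jJ_jf(k)(x-k)_+^j/j!$, which is a polynomial for large $x$. It has no pole at $0$ exactly when that polynomial vanishes, and then $g$ is a companion. By rigidity, the elements of $V$ without a pole are the multiples of $L$. Since $L(0)=1$, no nonzero element of $V$ vanishes at $0$.

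Gaussian elimination on Laurent expansions therefore gives a basis $z^{-n_q}\psi_q(z)$, $1\le q\le r$, of $V$ in which the $n_q$ are distinct *nonnegative* integers, the $\psi_q$ are entire, and $\psi_q(0)=1$.

*Step 2: relations between scales.* Fix $s,R>0$, and let $h=s/N$ with $N$ a large integer. We look for functions $w_1,\dots,w_r$ such that

$$\phi(sz)=\sum_{l=1}^rw_l(z)\,\phi(lhz)\qquad\text{for all }\phi\in V.\tag{4.2}$$

For $z\neq0$, in the basis of Step 1, this is the system

$$\sum_{l=1}^rl^{-n_q}\psi_q(lhz)\,w_l(z)=N^{-n_q}\psi_q(sz),\qquad1\le q\le r.$$

On $|z|<R$ its matrix converges uniformly to $(l^{-n_q})_{q,l}$ as $N\to\infty$. This limit is invertible, because a nonzero combination of $r$ distinct powers has at most $r-1$ positive zeros. The right-hand side stays bounded since $n_q\ge0$. For large $N$ the solution is therefore unique and holomorphic on $|z|<R$, with a bound independent of $N$.

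In the original basis of $V$, the system reads

$$\sum_ll^{-j-1}E_j(lhz)\,w_l(z)=N^{-j-1}E_j(Nhz).$$

Its coefficients are real Laurent polynomials in $T=e^{-hz}$. By Cramer's rule, $w_l=P_l(T)/P_0(T)$ for real polynomials $P_0,\dots,P_r$ with no common complex zero. Since the $w_l$ are holomorphic, $P_0(e^{-hz})$ does not vanish for $|z|<R$.

Take $\phi=L$ in (4.2) and multiply by $P_0$. The resulting identity holds for all $z$ by analyticity. The Laplace transform of $a_{m,s}$ is $e^{-mz}L(sz)$. Writing $P_l=\sum_kP_{lk}T^k$, we thus obtain the finite relations

$$\sum_kP_{0k}\,a_{m+kh,\,s}=\sum_{l=1}^r\sum_kP_{lk}\,a_{m+kh,\,lh}\qquad(m\in\mathbb R).\tag{4.3}$$

*Step 3: conclusion.* Apply $G$ to (4.3), and take the Fourier transform in $m$ in the sense of tempered distributions, with kernel $e^{i\xi m}$. This gives

$$P_0(e^{-ih\xi})\,\widehat{G_s}=\sum_lP_l(e^{-ih\xi})\,\widehat{G_{lh}}.$$

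We may divide by $P_0(e^{-ih\xi})$ on $(-R,R)$. For $\chi\in C_c^\infty(-R,R)$ we get

$$\langle\widehat{G_s},\chi\rangle=\sum_l\langle\widehat{G_{lh}},\,w_l(i\,\cdot)\chi\rangle.$$

By Cauchy's estimates, the test functions on the right are bounded in the Schwartz space, uniformly in $N$. By (4.1) the right-hand side is $O(h)$. Letting $N\to\infty$ shows that $\widehat{G_s}$ vanishes on $(-R,R)$. As $R$ and $s$ are arbitrary, $G=0$. ∎

**Theorem 4.3.** For a spline density $f$, the following are equivalent:

- (i) $f$ is rigid;
- (ii) $\Delta_p=W_p$ on $\mathcal M(\mathcal A)$;
- (iii) $D_p=W_p$ on $\mathcal M(\mathcal A)$.

*Proof.* Assume (i), and let $(F_t)$ be a potential of regular functions. By Lemma 4.2, $F_t(\mu)=\int u_t\,d\mu$. Letting the scales tend to zero in (3.1) gives $u_1(y)-u_0(x)\le|x-y|^p$. Hence $F_1(\nu)-F_0(\mu)\le W_p(\mu,\nu)^p$, and Theorem 3.3 gives $\Delta_p\le W_p$. Since $W_p\le D_p\le\Delta_p$, (i) implies (ii), and (ii) implies (iii).

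Now suppose that $f$ is not rigid. Subtracting a multiple of $f$ from a companion, we find a companion $g\ne0$ with $\int g=0$. Choose a bounded Lipschitz function $\varphi$ with $\int\varphi g\ne0$, and set

$$F(a_{m,s})=\int\varphi(m+sx)\,g(x)\,dx.$$

In a linear relation between atoms, the jumps of each order cancel. They still cancel when $f$ is replaced by $g$, and a compactly supported piecewise polynomial without jumps of any order is zero. So $F$ is affine.

The function $F$ is also bounded and $K$-Lipschitz for $W_1$, for some $K>0$. Thus $K^{-1}|\int F\,d(\alpha-\beta)|$ is an admissible pseudo-metric. Moreover $|F(a_{m,s})|\le Cs$. Approximate $a=a_{0,1}$ in $W_p$ by mixtures $\mu_n$ of atoms of scale at most $1/n$. Then $F(\mu_n)\to0$, so $\liminf D_p(a,\mu_n)\ge|F(a)|/K>0$. Hence (iii) fails. ∎

**Theorem 4.4.** Let $f$ be a rigid spline density that is not a step function. Then no metric $D$ on $\mathcal M(\mathcal A)$ satisfying

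$$W_p(\pi\alpha,\pi\beta)\le D(\pi\alpha,\pi\beta)\le\mathbf W_p(\alpha,\beta)\qquad(\alpha,\beta\in\mathbf P_f)$$

is geodesic.

*Proof.* Such a metric is at most $\Delta_p$, so it equals $W_p$ by Theorem 4.3. We exhibit two mixtures whose $W_p$-midpoint is not a finite mixture.

On some interval $I$, the distribution function of $f$ is a strictly increasing polynomial of degree $n\ge2$. Write it as $u_0+H$, where $H$ vanishes at an interior point of $I$ and $0$ is not a complex critical value of $H$. Choose $\lambda\in(0,1)$ that is not a ratio of two critical values of $H$. Put

$$\mu=a_{0,1},\qquad\nu=(1-\lambda)u_0\,a_{-R,1}+\lambda\,a_{0,1}+(1-\lambda)(1-u_0)\,a_{R,1},$$

with $R$ larger than the diameter of the support of $f$. For $u$ near $u_0$, the quantiles $x(u)$ of $\mu$ and $y(u)$ of $\nu$ satisfy $H(x)=\lambda H(y)=u-u_0$.

Consider the complex curve $\Gamma=\{H(x)=\lambda H(y)\}$. By the choice of $\lambda$, it has no singular point in $\mathbb C^2$. It meets the line at infinity in the $n$ distinct points $x^n=\lambda y^n$. Its projective closure is therefore nonsingular, and $H(x)-\lambda H(y)$ is irreducible by Bézout's theorem.

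Suppose that the midpoint, whose quantile function is $(x+y)/2$, is a finite mixture. Its distribution function is then piecewise polynomial. So $P(x+y)=H(x)$ on an arc of $\Gamma$ for some polynomial $P$, and hence on all of $\Gamma$. Comparing growth along the branch $x\sim\lambda^{1/n}y$ gives $\deg P=n$. By irreducibility and comparison of degrees,

$$P(x+y)-H(x)=c\,\big(H(x)-\lambda H(y)\big)$$

for a constant $c$. Applying $\partial_x\partial_y$ gives $P''=0$, which contradicts $n\ge2$. ∎

**Example 4.5.** A spline $f$ of degree $n$ is rigid as soon as $\sum_kJ_jf(k)\ne0$ for all $j<n$. Indeed, let $g$ be a companion. If $g-y_nf$ were nonzero, it would have some degree $j<n$. Its jumps of order $j$ would form a nonzero multiple of $J_jf$ and would sum to zero, a contradiction. For a given support and degree $n\ge1$, Theorem 4.4 therefore applies outside finitely many hyperplanes.

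Cardinal B-splines, including the triangular density, are also rigid, since they have jumps of only one order. In contrast, $\frac12+3x(1-x)$ on $[0,1]$ is not rigid, as $\mathbf 1_{[0,1]}$ is a companion.

### 4.2. Particular case of Beta distributions

**Corollary 4.6.** Let $f$ be proportional to $x^k(1-x)^l$ on $(0,1)$, with real exponents $k,l>-1$. Then $\mathcal M(\mathcal A)$ is geodesic for $\Delta_p$, or equivalently for $D_p$, if and only if $(k,l)\notin\mathbb N^2$ or $k=l=0$.

*Proof.* Suppose that $l\notin\mathbb N$, and consider a relation with nonzero coefficients between distinct atoms, supported on intervals $[x_i,y_i]$. Just to the right of the smallest left endpoint, it gives a linear relation between functions $(y_i-x)^l$ with distinct $y_i$. This relation extends analytically up to the smallest of these $y_i$, where exactly one term is singular. This is impossible, so the mixtures are identifiable. The case $k\notin\mathbb N$ is symmetric. In both cases Corollary 3.4 and Theorem 3.8(iii) apply.

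Now let $k,l\in\mathbb N$. A companion of $f$ is supported on $[0,1]$. There it is a polynomial of degree at most $k+l$, vanishing to order at least $k$ at $0$ and at least $l$ at $1$. So $f$ is rigid, and $\Delta_p=D_p=W_p$.

If $(k,l)\ne(0,0)$, Theorem 4.4 applies. If $k=l=0$, the quantile functions of mixtures are the strictly increasing functions with finitely many affine pieces, jumps being allowed. They form a convex set, so $\mathcal M(\mathcal A)$ is geodesic. ∎

Thus finite mixtures are geodesic for the semicircle atoms used in [8], where $k=l=\frac12$, but not for Epanechnikov atoms, where $k=l=1$.

## 5. Symmetry group invariant measures

Let $G$ be a compact subgroup of $O(d)$ with normalized Haar measure $dg$. Let $\mathcal A\subset\mathcal P_p(\mathbb R^d)$ be a $G$-stable dictionary that is geodesic for $W_p$. Following [8], put

$$S(a)=\int_Gg\#a\,dg,\qquad\mathcal A_{\rm sym}=S(\mathcal A),\qquad\bar d(a,b)=\min_{g\in G}W_p(a,g\#b).$$

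To obtain a metric on $\mathcal M(\mathcal A_{\rm sym})$ from $\bar d$ as in [8], one needs $S$ to separate orbits and the symmetric mixtures to be identifiable. Both properties can fail for Gaussian atoms.

**Example 5.1.** For $G=SO(2)$, the Gaussians with covariance $\operatorname{diag}(1,2)$ and means $(1,1)$ and $(1,-1)$ lie in different orbits. They give the same law to $|x|$, so they have the same average.

For $G=O(4)$, let $\bar g_{u,v}$ be the average of the centered Gaussian with covariance $\operatorname{diag}(u,u,v,v)$. Under this measure, $|x|^2$ has Laplace transform $(1+2ut)^{-1}(1+2vt)^{-1}$. It follows that $\bar g_{1,3}=\frac12\bar g_{1,2}+\frac12\bar g_{2,3}$.

Neither property is needed for the geodesic theorem.

**Corollary 5.2.** The set $\mathcal M(\mathcal A_{\rm sym})$ carries a metric $D\ge W_p$ whose completion is geodesic, such that $D^p$ is jointly convex and $D(S(a),S(b))\le\bar d(a,b)$. When the two properties above hold, $D$ is the mixture metric of [8] built on $\bar d$.

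*Proof.* Take $X$, $\delta=W_p$ and $\varrho=W_1$ as in case (a), but replace $\iota$ by $S$. Averaging does not increase $W_1$ or $W_p$, and it preserves $M_p$. So (3.5) still holds. The proofs of Theorem 3.8(ii) and of the bound $W_p\le D_p$ use only (2.1), (3.5) and Lemma 3.6, and never the injectivity of $\iota$. They provide $D$. Conditions 1 and 2 give the bound by $\bar d$, since $S(g\#b)=S(b)$.

Suppose now that both properties hold. Two finite representations of the same mixture then give the same mass to each orbit. Moreover, $\bar d\le\delta$ is a pseudo-metric on $X$, and it is $\varrho$-lower semicontinuous because $G$ is compact. The transport distance with ground cost $\bar d$ is therefore admissible, and so is at most $D$. The reverse inequality on finite mixtures follows from the convexity of $D^p$. ∎
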